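# Bayesian inversion with infinitely resolved edge data: finite information and the sharp convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian inference of a log-normal Young's modulus in a 2D plane stress problem from strain measurements along a free edge. The number of sensors tends to infinity and the likelihood is not rescaled. We prove that the exact strain profile, on a stretch where it does not vanish, carries only finite information about the interior of the beam. Next, let $N$ sensors with noise level $\sigma\ge0$ be averaged over $n$ cells. Posterior expectations then approach those given the exact profile at the rate $k^{-1/2+\delta}$ for every $\delta>0$, where $k=\min\{n,(N/\sigma^2)^{1/(2\nu+1)}\}$ and $\nu\geq 3/2$ is the Matérn smoothness. The constant does not depend on $N$, $n$ or $\sigma$. For Poisson's ratios between $0.1$ and $0.5$, a lower bound shows that the exponent $1/2$ is optimal, however smooth the prior is.

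## 1. Introduction

A common task in structural mechanics is to infer a spatially varying material parameter $g$ from observations
$$Y=\mathcal F(g)+\text{noise}\in\mathbb R^N,$$
where evaluating $\mathcal F$ requires solving a partial differential equation (PDE). The Bayesian solution is the conditional distribution of $g$ given $Y$ [19]. Multilevel Markov chain Monte Carlo (MCMC) computes it through a hierarchy of cheaper posteriors [8], and its cost depends on how fast that hierarchy converges.

Optical fibres and cameras make $N$ very large. Vanmechelen, Lombaert and Samaey [21] therefore proposed to coarsen the data together with the mesh, and tested this on a clamped beam observed along its edges. They recover the usual multilevel rates, with two restrictions. The log-likelihood is divided by the number of observations, and the data stop being refined at a finite level. They leave continuous data as an open problem. The underlying question is whether the actual, unscaled posterior stabilises as the data resolution grows, and how much resolution a given accuracy requires.

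Existing theory does not answer this question. Well-posedness results for function-valued data keep the noise level fixed [13, 19]. Contraction to the true parameter requires an identifiable model [11], whereas here a field in two variables is inferred from a function of one variable. Joint grid and small-noise limits with Gaussian fluctuations are studied in [14]. Exact conditioning of Gaussian measures is understood for linear data [20]. For nonlinear functions of finitely many linear functionals, Chen, Hosseini, Owhadi and Stuart [6] prove weak convergence as the noise vanishes. For nested data, martingale convergence gives a limit, but no rate and no bound on the information gained.

The main contribution of this paper is an answer for the clamped beam with strain observations. The information gained about the interior stays bounded, the posterior converges in relative entropy, and we determine the exact exponent of convergence. To our knowledge, this is the first such result for a nonlinear, non-identifiable elliptic inverse problem with infinite-dimensional noise-free limit data.

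The proof starts by showing that the logarithm of the edge strain is a Gaussian process plus a remainder that is one derivative smoother. This uses Bony's paraproducts [5], and plays the role of the variance-stabilising transformation in inference for diffusions [15]. We then show that any change of the edge strain can be produced, with controlled cost, by changing the stiffness near the edge. Integration by parts and the logarithmic Sobolev inequality [4, 12] turn these two facts into entropy bounds.

Section 2 describes the model and Section 3 states the results. Section 4 analyses the forward map. The upper bounds are proved in Section 5 and the lower bound in Section 6.

## 2. Model setup

We introduce the beam in Subsection 2.1, the data in Subsection 2.2 and the prior in Subsection 2.3.

### 2.1. Forward problem

The beam $D=(0,d_1)\times(0,d_2)$, with points $\mathbf x=(x,y)$, is clamped at both ends. A fixed $L^2$ load acts on the top edge, and the bottom edge is free. The Young's modulus is $e^g$ and Poisson's ratio is a constant $p\in[0,1/2]$. Let $\mathcal V$ be the space of $H^1$ vector fields that vanish at the clamped ends. The displacement $u\in\mathcal V$ solves
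$$a_g(u,v):=\int_De^g\,\mathsf C\nabla^su:\nabla v=F_{\rm load}(v)\quad\text{for all }v\in\mathcal V .\tag{2.1}$$
Here $\nabla^s$ is the symmetric gradient and $\mathsf C^{-1}M=(1+p)M-p(\operatorname{tr}M)I$.

We write $S=\mathsf C\nabla^su$ and denote the axial strain on the bottom edge by $\varepsilon(x)=\partial_xu_1(x,0)$. Since this edge is free,
$$S(x,0)=\varepsilon(x)P,\qquad P=\operatorname{diag}(1,0).\tag{2.2}$$

### 2.2. High-resolution observations

The strain is measured on an interval $\Gamma=[x_-,x_+]\subset(0,d_1)$ of the bottom edge. Sensors sit at the midpoints of $N=nm$ equal subintervals and have independent $\mathcal N(0,\sigma^2)$ errors, where $\sigma\ge0$. Averaging each block of $m$ consecutive readings gives
$$Y_j=\ell_j(\varepsilon)+\sigma m^{-1/2}\eta_j,\qquad j=1,\dots,n.$$
Here $\ell_j$ is the mean over the sensors in cell $j$, and $\eta$ is standard normal. The case $m=1$ is the full data set, and $m>1$ gives level-dependent data as in [21]. The *effective resolution* of the scheme $(n,m,\sigma)$ is
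$$k=\big\lfloor\min\{n,\ (N/\sigma^2)^{1/(2\nu+1)}\}\big\rfloor ,$$
where $\nu$ is the smoothness of the prior. In particular, $k=n$ when $\sigma=0$.

We work on the events
$$\mathcal U_c=\{g:\ \min_\Gamma\varepsilon>c\},\qquad c>0,$$
which are determined by the strain profile. Compression is covered by reversing the load.

### 2.3. Random field model

The field $g$ is centred, stationary and Gaussian on $\mathbb R^2$. Its spectral density is proportional to $(1+|\xi|^2)^{-\nu-1}$, with $\nu\ge3/2$. Other Matérn correlation lengths and constant means reduce to this case by rescaling the beam and the load. The prior is not truncated. It has full support, so $\mathbb P(\mathcal U_c)>0$ as soon as one smooth $g$ belongs to $\mathcal U_c$.

A quantity of interest $Q$ is *admissible* if it is $C^1$ on $C(\overline D)$ and $|Q(g)|+\|\mathrm dQ(g)\|\le C\exp(C\|g\|_\infty)$. Point values and spatial averages of the stiffness are admissible, as are bounded linear functionals of $u$.

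## 3. The posterior at infinite data resolution

Subsection 3.1 states the two main theorems. Subsection 3.2 applies them to level-dependent data, and Subsection 3.3 relates them to other results.

### 3.1. Main theorems

Fix an open set $O\subset D$ at positive distance from $\Gamma$. Let $\pi_0$ be the prior law of $g|_O$. Let $\pi_Y$ and $\pi_\infty$ be its conditional laws given $Y$ and given $\varepsilon|_\Gamma$. Expectations are taken over the prior and the noise, and we set
$$\operatorname{err}_Q(Y)=\Big(\mathbb E\Big[\mathbf 1_{\mathcal U_c}\big|\mathbb E[Q\mid Y]-\mathbb E[Q\mid\varepsilon|_\Gamma]\big|^2\Big]\Big)^{1/2}.$$

**Theorem 3.1.** *Let $c,\delta>0$ and let $Q$ be admissible. There are constants $C$ and $k_0$ such that, for every scheme $(n,m,\sigma)$ with $k\ge k_0$,*

(a) $\ \mathbb E\big[\mathbf 1_{\mathcal U_c}\operatorname{KL}(\pi_\infty\,\|\,\pi_0)\big]\le C$,

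(b) $\ \mathbb E\big[\mathbf 1_{\mathcal U_c}\operatorname{KL}(\pi_\infty\,\|\,\pi_Y)\big]\le Ck^{-1+\delta}$,

(c) $\ \operatorname{err}_Q(Y)\le Ck^{-1/2+\delta}$.

By (a), $\pi_\infty\ll\pi_0$ for almost every profile without zeros. A functional of the interior stiffness with an atomless prior thus has an atomless posterior, even under perfect measurements.

**Theorem 3.2.** *Let $p\in[0.1,0.5]$ and $\mathbb P(\mathcal U_c)>0$. There is a nonzero square-integrable function $\zeta$ of $g|_D$ such that, for every admissible $Q$ and every sequence of schemes with $k\to\infty$,*
$$\liminf\ k^{1/2}\operatorname{err}_Q(Y)\ \ge\ |\mathbb E[Q\zeta]| .$$

Smooth bounded functions of finitely many interior values of $g$ are admissible and dense in $L^2$. Hence the exponent in (c) is exact for all admissible $Q$ outside a hyperplane. By Pinsker's inequality, the exponent in (b) is exact once $O$ is large enough.

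### 3.2. Consequences for level-dependent data

Take $Q$ with $\mathbb E[Q\zeta]\neq0$. If all $N$ readings are used and $\sigma>0$ is fixed, the theorems give
$$\operatorname{err}_Q(Y)=N^{-1/(4\nu+2)+o(1)}.$$
Smoother priors therefore converge more slowly. For the values $\nu=1.5$ and $\nu=3$ used in [21], the exponents are $1/8$ and $1/14$.

Now compare the full data with their averages over $n\le(N/\sigma^2)^{1/(2\nu+1)}$ cells. By the triangle inequality, the two posterior means differ by at most $Cn^{-1/2+\delta}$ in the norm above, uniformly in $N$ and $\sigma$. So $\mathrm{TOL}^{-2-o(1)}$ averages suffice for accuracy $\mathrm{TOL}$, however many sensors there are. Conversely, for large $n$ and $N\to\infty$, the difference stays above a multiple of $n^{-1/2}$.

On a mesh with $R_\ell$ elements and one datum per edge node, $n\asymp R_\ell^{1/2}$. The bias from coarsening the data is then $R_\ell^{-1/4+o(1)}$. In our setting, the rate $R_\ell^{-1/2+\delta}$ of [21] therefore cannot hold uniformly in $N$. This does not contradict [21], where $N$ is fixed and the likelihood is rescaled.

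### 3.3. Comparison with related results

Theorem 3.1 is a nonlinear relative of the screening effect in kriging [18]: fluctuations near the edge mask the interior. This differs from deterministic counts of distinguishable coefficients, such as [16], which diverge as the noise vanishes.

The lower bound has a nonlinear cause. The variance of the data at frequency $j$ has a relative correction of order $1/j$ that depends on $\partial_yg$ at the edge. Discarding the frequencies above $k$ loses information of order $\sum_{j>k}j^{-2}$. This recalls the Clark–Cameron barrier for stochastic differential equations [7].

## 4. Analysis of the forward map

After some technical lemmas, we split the log-strain into a linear part and a smoother remainder (Subsection 4.2). We then construct a right inverse of its derivative (Subsection 4.3).

We use the following notation.

- We put $\mu=\nu+\frac12$ and $\langle\xi\rangle=(1+\xi^2)^{1/2}$. The operators $|\partial|$ and $\langle\partial\rangle$ are the Fourier multipliers $|\xi|$ and $\langle\xi\rangle$ in $x$. The spaces $C^\rho$ are Hölder–Zygmund spaces.
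- The Cameron–Martin space of $g$ is $\mathcal H=H^{\nu+1}(\mathbb R^2)$, and $\mathcal H_0=\{h\in\mathcal H:h|_O=0\}$.
- For non-integer $r\in(1,\nu)$, $B^r$ is the closure of $C_c^\infty(\mathbb R^2)$ in the norm $\|(1+|\mathbf x|^2)^{-1/2}g\|_{C^r}$. It contains $\mathcal H$ and carries the prior.
- The cutoff $\theta\in C_c^\infty(\mathbb R^2)$ equals one near $\Gamma\times\{0\}$. Its support avoids $\overline O$ and the other three edges. The rectangle $U\subset D$ contains $D\cap\operatorname{supp}\theta$ and stays away from those edges.

A quantity is *moderate* if, on each $\mathcal U_c$, it is bounded by $C_c\exp(C_c\|g\|_{B^r})$. By Fernique's theorem, this bound has moments of all orders. In estimates at fixed $g$, the symbol $\lesssim$ hides a moderate factor.

### 4.1. Technical lemmas

A dot denotes the derivative with respect to $g$ in a direction $h$. We put $\Sigma=\dot S+hS$. Differentiating (2.1) gives
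$$\int_De^g\,\Sigma:\nabla v=0\quad\text{for all }v\in\mathcal V.\tag{4.1}$$

**Lemma 4.1.** *The map $g\mapsto u$ is smooth from $B^r$ to $\mathcal V\cap C^{r+1}(\overline U)$. It is moderate together with all its derivatives. Moreover, $\|\dot u\|_{\mathcal V}\lesssim\|hS\|_{L^2}$ and $\|\dot u\|_{C^{1+\beta}(\overline U)}\lesssim\|h\|_{C^\beta(\overline D)}$ for $0<\beta<1$.*

*Proof.* Korn's inequality and the Lax–Milgram lemma bound $u$ in $\mathcal V$, also for complex $g$ with $|\operatorname{Im}g|<1$ on $D$. Dividing the equation by $e^g$ gives
$$\operatorname{div}S=-S\nabla g\ \text{ in }D,\qquad S_{12}=S_{22}=0\ \text{ at }y=0.\tag{4.2}$$
The left-hand sides form a constant-coefficient traction problem, to which the local $W^{2,q}$ and Schauder estimates apply [1]. Finitely many applications on shrinking rectangles lead from $H^1$ to $C^{r+1}$. Each costs a factor $C(1+\|g\|_{B^r})$. The solution is holomorphic in $g$, so Cauchy's estimates bound its derivatives.

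By (4.1), $\Sigma$ also satisfies (4.2). The energy estimate and the divergence-form versions of the same local estimates give the bounds on $\dot u$. ∎

We call $\mathcal Tf=\int_0^\infty a(-i\partial_x,y)f(\cdot,y)\,dy$ a *trace operator of order $l$* if
$$|\partial_\xi^ja(\xi,y)|\le C_j\langle\xi\rangle^{l+1-j}e^{-c_0\langle\xi\rangle y}\quad\text{for all }j,$$
with some $c_0>0$. Let $\mathcal C^\rho=L_y^\infty C_x^\rho$, and let $\prec$ denote the paraproduct in $x$. We use the standard bounds [2, Chapter 2]
$$\|b\prec f\|_{C^\rho}\lesssim\|b\|_\infty\|f\|_{C^\rho},\qquad\|bf-b\prec f\|_{C^r}\lesssim\|b\|_{C^r}\|f\|_\infty.\tag{4.3}$$

**Lemma 4.2.** *Let $\mathcal T$ have order $l$.*

(i) *It maps $\mathcal C^\rho$ to $C^{\rho-l}$. Away from the origin, its kernel and all $x$-derivatives of the kernel are bounded and rapidly decreasing. For $l\in\{0,-1\}$, the kernel is $O(|\mathbf x|^{-2-l})$.*

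(ii) *For $\rho>0$, the bilinear map $(b,f)\mapsto\mathcal T(bf)-b(\cdot,0)\prec\mathcal Tf$ is bounded from $C^r(\overline{\mathbb R^2_+})\times\mathcal C^\rho$ to $C^{\min(\rho+1,r)-l}$.*

*Proof.* The part of the kernel at frequency $2^j$ is $O(2^{j(l+2)}(1+2^j|\mathbf x|)^{-M})$ for every $M$. Each $x$-derivative costs a factor $2^j$. This gives (i).

For (ii), put $b_0=b(\cdot,0)$ and write
$$bf=(bf-b\prec f)+(b-b_0)\prec f+b_0\prec f.$$
The first term lies in $\mathcal C^r$. The second is $y$ times an element of $\mathcal C^\rho$, and the factor $y$ lowers the order of $\mathcal T$ by one. For the third term, commute $\mathcal T$ with the low-frequency factor in the $j$th block of the paraproduct. That factor is Lipschitz, so the kernel bound gives an error $O(2^{j(l-1-\rho)})$, with spectrum in an annulus of size $2^j$. These errors sum to an element of $C^{\rho+1-l}$. ∎

### 4.2. Gaussian structure of the log-strain

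Define the trace operator of order zero
$$Ah=-\int_0^\infty\langle\partial\rangle\,\kappa(\langle\partial\rangle y)\,h(\cdot,y)\,dy,\qquad\kappa(t)=(2-(1+p)t)e^{-t}.$$

**Proposition 4.3.** *On $\mathcal U_c$, write*
$$Z:=\log\varepsilon|_\Gamma=Ag|_\Gamma+R(g).$$
*For every non-integer $r\in(1,\nu)$, the map $R$ is smooth from $\mathcal U_c\subset B^r$ to $C^{r+1}(\Gamma)$. It is moderate together with all its derivatives.*

*Proof.* For a potential $\Phi$, let $T_\Phi=(\Delta\Phi)I-\nabla^2\Phi$ be its Airy stress. It is divergence free, and
$$\mathsf C^{-1}T_\Phi=(\Delta\Phi)I-(1+p)\nabla^2\Phi.\tag{4.4}$$
If $\Phi=0$ and $\partial_y\Phi=-f$ at $y=0$, integration by parts gives
$$\int_{y>0}T_\Phi:\nabla v=\int f\,\partial_xv_1(x,0)\,dx\tag{4.5}$$
for compactly supported $v$.

Take $\Phi=-yF$ with $F=e^{-|\partial|y}f_\sharp$, where $f_\sharp$ is $f$ with the frequencies $|\xi|\le1$ removed by a smooth cutoff. Then $\mathsf C^{-1}T_\Phi=\nabla^sv_f$ for
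$$v_f=-2(\partial_x|\partial|^{-1}F,\ F)-(1+p)\nabla\Phi .$$
Define trace operators $\mathcal A$ and $\mathcal B$, of orders $0$ and $-1$, by
$$\int f\,\mathcal AM=\int_{y>0}\nabla^sv_f:M,\qquad\int f\,\mathcal BG=-\int_{y>0}v_f\cdot G.$$
They have three properties.

1. By (4.5), $\mathcal A(\mathsf C\nabla^sv)=(\partial_xv_1(\cdot,0))_\sharp$.
2. If $M$ is symmetric and $M_{12}=M_{22}=0$ at $y=0$, then $\mathcal AM=\mathcal B\operatorname{div}M$.
3. The operator $h\mapsto\mathcal A(hP)+Ah$ has order $-1$. Indeed, $(\mathsf C^{-1}T_\Phi)_{11}=|\partial|\kappa(|\partial|y)f_\sharp$.

Apply the first two properties to $\theta u$ and $\theta\dot u$, and use (4.2). By Lemma 4.2(i), the terms containing $\nabla\theta$ are smooth on $\Gamma$. We obtain
$$\varepsilon\equiv-\mathcal B(\theta S\nabla g),\qquad\dot\varepsilon\equiv-\mathcal A(\theta Sh)-\mathcal B(\theta\Sigma\nabla g),\tag{4.6}$$
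modulo continuous linear maps of $u$, respectively $\dot u$, from $\mathcal V$ to $C^\infty(\Gamma)$.

We may cut $g$ off outside a neighbourhood of $\operatorname{supp}\theta$, since this changes $Ag|_\Gamma$ by a smooth linear term. Apply Lemma 4.2(ii) with $b=\theta S$ and $f=\nabla g\in\mathcal C^{r-1}$. Together with (2.2) and properties 2 and 3, this gives
$$\varepsilon-(\theta\varepsilon)\prec Ag\in C^{r+1}(\Gamma).$$
Differentiate in $x$. Since $\varepsilon'$ and $(Ag)'$ are bounded, (4.3) yields
$$\varepsilon'-\varepsilon\,(Ag)'\in C^r(\Gamma).$$
Every remainder in this argument is a bounded linear or bilinear function of $(u,g)$, in the spaces of Lemma 4.1. The claim follows from $R'=(\varepsilon'-\varepsilon(Ag)')/\varepsilon$ and $R(x_-)=\log\varepsilon(x_-)-Ag(x_-)$. ∎

We also need the adjoint of $A$. Put
$$\lambda_0=(1-\partial_t^2)^{-\nu-1}(\kappa\mathbf 1_{t>0}),\qquad\lambda=-\lambda_0\Big/\int_0^\infty\lambda_0\kappa,\qquad Le=\lambda(\langle\partial\rangle y)e.$$
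The derivatives of $\lambda$ of order less than $2\nu+2$ decay exponentially. This includes all orders up to $\lceil\nu\rceil+2$. By dyadic decomposition, $L$ is therefore bounded as a map
$$H^{-1/2}(\mathbb R)\to L^2(\mathbb R^2),\qquad C^\rho(\mathbb R)\to C^\rho(\mathbb R^2)\ \ (0<\rho<\nu),\qquad H^\mu(\mathbb R)\to\mathcal H.$$

Substituting $t=\langle\xi\rangle y$ shows that
$$AL=I,\qquad\langle Le,h\rangle_{\mathcal H}=\int(\Lambda e)\,Ah,$$
where $\Lambda$ is a positive multiple of $\langle\partial\rangle^{2\mu}$. We give $H^\mu(\mathbb R)$ the inner product $\int e\Lambda f$, so that $L=A^*$ is an isometry. We give $H=H^\mu(\Gamma)$ the quotient norm. Then $H$ is the Cameron–Martin space of the law $\gamma$ of $Ag|_\Gamma$.

From now on $r>\nu-\frac12$, so that $C^{r+1}(\Gamma)\subset H$.

### 4.3. A right inverse supported near the edge

**Proposition 4.4.** *There are operators $J(g):H\to\mathcal H_0$ with $\mathrm dZ(g)J(g)=I$. They depend smoothly on $g\in\mathcal U_c\subset B^r$ and are moderate together with all their derivatives.*

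*Proof.* It suffices to find, for each $f$ with $\|f\|_H=1$, an element $h\in\mathcal H_0$ of moderate norm with $\|f-\mathrm dZ\,h\|_H\le\frac12$. Indeed, iteration then shows that $T=\mathrm dZ|_{\mathcal H_0}$ is onto and that $(TT^*)^{-1}$ is moderate. By Proposition 4.3, $J=T^*(TT^*)^{-1}$ then has the stated properties. Below, $M$ denotes various fixed exponents.

*Step 1: inversion up to a smoothing operator.* Let $\mathrm{Ext}$ be a high-order reflection extension from $\Gamma$ to compactly supported functions. Put $L_0=\theta L\,\mathrm{Ext}$ and $K=I-\mathrm dZ\,L_0$. On $\Gamma$,
$$Kf=A\big((1-\theta)L\,\mathrm{Ext}f\big)-\mathrm dR\,L_0f,$$
and the first term is smoothing. We claim that $K$ has moderate norm as a map
$$H^{-1/2}\to L^q,\qquad C^\beta\to C^{1+\beta},\qquad C^\rho\to C^{\rho+1},\tag{4.7}$$
for $q<\infty$, for $0<\beta<\min(1,r-1)$, and for non-integer $\rho\in(1,r]$.

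The third bound is Proposition 4.3. For the other two, use $\varepsilon\,\mathrm dR\,h=\dot\varepsilon-\varepsilon Ah$ and (4.6). The second bound then follows from Lemma 4.1, Lemma 4.2 and (4.3). For the first, the kernel bounds and the Lipschitz continuity of $\theta S$ give, for $h=L_0f$,
$$|\mathrm dR\,h|(x)\lesssim\|h\|_{L^2}+\int_U\frac{|h(\mathbf x')|+|\Sigma(\mathbf x')|}{|\mathbf x'-(x,0)|}\,d\mathbf x'.$$
The integral is the trace of a Riesz potential of an $L^2$ function. That potential is locally $H^1$, so its trace lies in every $L^q(\Gamma)$.

*Step 2: an edge force that produces the desired strain.* For $\varphi\in H^{1/2}(\mathbb R)$ supported in $\Gamma$, let $v^\varphi\in\mathcal V$ solve $a_g(v^\varphi,v)=\int\varphi\,\partial_xv_1(x,0)\,dx$ for all $v\in\mathcal V$. The map $v\mapsto\partial_xv_1|_\Gamma$ is bounded and onto $H^{-1/2}(\Gamma)$. Hence, with moderate constants,
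$$a_g(v^\varphi,v^\varphi)=\sup_v\frac{(\int\varphi\,\partial_xv_1)^2}{a_g(v,v)}\asymp\|\varphi\|_{H^{1/2}}^2.\tag{4.8}$$
Let $\varphi$ minimise $\mathcal I(\varphi)=\frac12a_g(v^\varphi,v^\varphi)-\int\varepsilon f\varphi$. Then $\partial_xv_1^\varphi=\varepsilon f$ on $\Gamma$.

We smooth $\varphi$ by a domain variation, in the spirit of [17]. For $x_0\in\Gamma$ and small $t$, the function $\varphi_{t,x_0}(x)=\varphi((x-tx_0)/(1-t))$ is supported in $\Gamma$. Compose the test functions in (4.8) with the diffeomorphism $(x,y)\mapsto(x-t\theta(x,y)(x-x_0),y)$. This turns the numerator for $\varphi_{t,x_0}$ into the numerator for $\varphi$. By Korn's inequality, it changes $a_g(v,v)$ by a factor $1+O(t)$.

Since $\varepsilon f$ is Lipschitz, it follows that $\mathcal I(\varphi_{t,x_0})-\mathcal I(\varphi)\lesssim t$. Strong convexity gives $\|\varphi_{t,x_0}-\varphi\|_{H^{1/2}}\lesssim t^{1/2}$. Averaging over $x_0$ against a smooth density is a convolution at scale $t$. It produces a smooth $\varphi_t$, supported in $\Gamma$, with
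$$\|\varphi_t-\varphi\|_{H^{1/2}}\lesssim t^{1/2},\qquad\|\varphi_t\|_{C^r}\lesssim t^{-M}.$$

*Step 3: a thin layer that imitates this force.* Let $\phi$ be the mollification of $\varphi_t/(e^{g(\cdot,0)}\varepsilon)$ at a scale $t_1$. Take $\psi\in C_c^\infty(0,1)$ with integral one, and put $h=-\phi(x)\,t_1^{-1}\psi(y/t_1)\in\mathcal H_0$. By (4.1),
$$a_g(\dot u,v)=\int_D\phi(x)\,t_1^{-1}\psi(y/t_1)\,e^gS:\nabla v.$$
Replacing $e^gS$ by its edge value $e^g\varepsilon P$ costs $O(t^{-M}t_1^{1/2})\|v\|_{\mathcal V}$. Now integrate by parts in $x$ and use
$$\|v_1(\cdot,y)-v_1(\cdot,0)\|_{L^2}\lesssim y^{1/2}\|v\|_{\mathcal V},\qquad\|\phi e^g\varepsilon-\varphi_t\|_{C^1}\lesssim t^{-M}t_1^\beta,$$
where $\beta>0$ is small. This gives $\|\dot u-v^{\varphi_t}\|_{\mathcal V}\lesssim t^{-M}t_1^\beta$. Choose $t_1$ to be a high power of $t$. The residual $f_0=f-\mathrm dZ\,h$ then satisfies
$$\|f_0\|_{H^{-1/2}(\Gamma)}\lesssim t^{1/2},\qquad\|h\|_{\mathcal H}+\|f_0\|_H\lesssim t^{-M}.$$

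*Step 4: improving the norm of the residual.* By (4.7), $\|Kf_0\|_{L^q}\lesssim t^{1/2}$ for every $q$, while $\|Kf_0\|_{C^1}\lesssim t^{-M}$. Interpolation, with $q$ large and $\beta$ small, gives $\|Kf_0\|_{C^\beta}\lesssim t^{1/4}$. The other two bounds in (4.7) then give $\|K^jf_0\|_H\lesssim t^{1/4}$ for a fixed $j$. Finally,
$$f-\mathrm dZ\Big(h+L_0\sum_{i<j}K^if_0\Big)=K^jf_0.$$
Taking $1/t$ sufficiently large, but moderate, completes the proof. ∎

## 5. Convergence analysis

In Subsection 5.1 we derive an integration by parts formula for the conditional law of the log-strain. Subsection 5.2 provides two further inequalities, and Subsection 5.3 proves Theorem 3.1.

### 5.1. Integration by parts

Let $\chi$ be a $[0,1]$-valued Lipschitz function of $\min_\Gamma\varepsilon$ that vanishes below some positive level. Put $w=\chi^2$ and $d\mathbb P_w=w\,d\mathbb P/\mathbb Ew$. Conditional laws given $\varepsilon|_\Gamma$ are the same under $\mathbb P$ and $\mathbb P_w$.

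A $C^1$ map $V$ of $g\in B^r$ has *size* $\vartheta$ if $\|V\|+\|\mathrm dV\|\lesssim\vartheta$. Let $\mathrm d^*$ be the Gaussian divergence. We use two standard facts [3, Chapters 3 and 5]. First,
$$\mathbb E(\mathrm d^*V)^2\le\mathbb E\|V\|^2_{\mathcal H}+\mathbb E\|\mathrm dV\|_{HS}^2.$$
Second, a bounded operator $B^r\to\mathcal H$ restricts to a Hilbert–Schmidt operator on $\mathcal H$, with norm controlled by its operator norm.

For an $\mathcal H$-valued map $V$ of size $\vartheta$, put $\mathrm d_w^*V=\chi^{-1}(\mathrm d^*(\chi V)-\mathrm d\chi[V])$. Then
$$\mathbb E_w\big[\mathrm dF[V]\big]=\mathbb E_w[F\,\mathrm d_w^*V],\qquad\|\mathrm d_w^*V\|_{L^2(\mathbb P_w)}\le C\vartheta\tag{5.1}$$
for scalar $F$ of finite size. For fixed $h\in\mathcal H$,
$$\mathrm d_w^*(Fh)=F\,\mathrm d^*h-\mathrm dF[h]-2\chi^{-1}\mathrm d\chi[Fh].\tag{5.2}$$
The $L^2(\mathbb P_w)$ norm of $\chi^{-1}\mathrm d\chi[V]$ is controlled by the size of $V$ in the weaker norm of $B^r$.

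Let $\mathcal E$ be the space of functions $e=\bar e|_\Gamma$ with $\bar e=\Lambda^{-1}\mathfrak m$, where $\mathfrak m$ is a finite combination of Dirac masses at rational points of $\Gamma$. Put $\hat e(z)=\int z\,d\mathfrak m$. Then $\hat e(z)=\langle e,z\rangle_H$ for $z\in H$, so $\mathcal E$ is dense in $H$. Moreover, $\hat e(Ag)=\mathrm d^*(L\bar e)$.

The next lemma is a case of the Vishik–Eskin theory [10].

**Lemma 5.1.** *For $0\le t<\frac12$ and $e\in\mathcal E$, we have $\|\bar e\|_{H^{\mu-t}(\mathbb R)}\le C\|e\|_{H^{\mu-t}(\Gamma)}$.*

*Proof.* Let $\mathfrak m\in H^{-\mu-t}$ be supported in $[x_-,\infty)$, and put $F=\langle\partial\rangle^{-2\mu}\mathfrak m$. Then
$$(1+\partial_x)^{-\mu}\mathfrak m=(1-\partial_x)^\mu F.$$
The left side is supported in $[x_-,\infty)$. On $(x_-,\infty)$, the right side depends only on $F|_{(x_-,\infty)}$. The indicator of a half-line is a multiplier on $H^{-t}$, so $\|\mathfrak m\|_{H^{-\mu-t}}\le C\|F\|_{H^{\mu-t}(x_-,\infty)}$. The same identity shows that $\mathfrak m\in H^{-\mu}$ whenever $F\in H^\mu(x_-,\infty)$.

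For $\mathfrak m$ supported in $\Gamma$, apply this at both endpoints with a partition of unity. The commutators gain one derivative, so
$$\|\mathfrak m\|_{H^{-\mu-t}}\le C\|F\|_{H^{\mu-t}(\Gamma)}+C\|\mathfrak m\|_{H^{-\mu-t-1}}.$$
If $F|_\Gamma=0$, the regularity statement gives $\mathfrak m\in H^{-\mu}$. Then $\|\mathfrak m\|_{H^{-\mu}}^2=\int F\,d\mathfrak m=0$. The usual compactness argument therefore removes the last term. ∎

To treat all parts of Theorem 3.1 together, put $X=(g|_O,\ Q+\eta_0)$, where $\eta_0$ is an independent standard normal variable.

**Proposition 5.2.** *Let $0<t<\frac12$. There is a random linear functional $b_0$ on $\mathcal E$ such that*
$$\mathbb E_w\big[F(X)\,\mathrm d\Psi(Z)e\big]=\mathbb E_w\big[F(X)\Psi(Z)\,(\hat e(Z)-b_0(e))\big]\tag{5.3}$$
*for all bounded measurable $F$ and all $\Psi\in C_b^1(C(\Gamma))$. It satisfies*
$$\mathbb E_w\sup\{b_0(e)^2:\ e\in\mathcal E,\ \|e\|_{H^{\mu-t}(\Gamma)}\le1\}<\infty.$$

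*Proof.* Choose a non-integer $r\in(\nu-\frac12,\nu-t)$, and set
$$V_e=\theta L\bar e+Jf_e,\qquad f_e=e-\mathrm dZ(\theta L\bar e)=A((1-\theta)L\bar e)|_\Gamma-\mathrm dR(\theta L\bar e).$$
Then $V_e\in\mathcal H_0$ and $\mathrm dZ\,V_e=e$. For smooth cylindrical $F$, apply (5.1) and integrate by parts in $\eta_0$. This gives (5.3) with
$$b_0(e)=\hat e(Z)-\mathrm d_w^*V_e+\eta_0\,\mathrm dQ[V_e].$$
General $F$ follow by a monotone class argument. By (5.2),
$$b_0(e)-\langle R,e\rangle_H=\mathrm d^*((1-\theta)L\bar e)+2\chi^{-1}\mathrm d\chi[\theta L\bar e]-\mathrm d_w^*(Jf_e)+\eta_0\,\mathrm dQ[V_e].$$
Propositions 4.3 and 4.4, together with (5.1), bound the $L^2(\mathbb P_w)$ norm of the right side by a multiple of
$$\vartheta(e)=\|\theta L\bar e\|_{C^r}+\|(1-\theta)L\bar e\|_{\mathcal H}.$$

Choose an algebraic basis $(e_i)$ of $\mathcal E$ such that the $\bar e_i$ are orthonormal in $H^{\mu-t}(\mathbb R)$. By Lemma 5.1, it suffices to show that $\sum_i\mathbb E_wb_0(e_i)^2<\infty$.

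Bessel's inequality gives $\sum_i\langle R,e_i\rangle_H^2\le C\|R\|_{H^{\mu+t}(\Gamma)}^2$. This is integrable by Proposition 4.3, applied with an exponent in $(\nu+t-\frac12,\nu)$.

For the other terms, let $e=\sum_{i\le i_0}\omega_ie_i$ with independent standard normal coefficients. By linearity, it suffices to bound $\mathbb E\vartheta(e)^2$ uniformly in $i_0$.

Let $\Delta_j$ be the dyadic projections in $x$. For $|\alpha|\le\lceil\nu\rceil$, Bessel's inequality bounds the variance of $\partial^\alpha\Delta_jL\bar e$ at any point by $C2^{2j(|\alpha|+t-\nu)}$. Gaussian moment bounds and the Gagliardo–Nirenberg inequality then give
$$\big(\mathbb E\|\theta\Delta_jL\bar e\|^2_{C^r}\big)^{1/2}\le C_q\,2^{j(r+2/q+t-\nu)}$$
for large $q$. This is summable in $j$.

Finally, $L\bar e$ is a multiple of $(1-\Delta)^{-\nu-1}A^{\mathsf T}\mathfrak m$, where $A^{\mathsf T}$ is the transpose of $A$. By Lemma 4.2(i), $A^{\mathsf T}\mathfrak m$ is in $L^2$ away from $\Gamma$, with norm controlled by any Sobolev norm of $\mathfrak m$. The operator $(1-\Delta)^{-\nu-1}$ maps $L^2$ to $\mathcal H$, and its kernel is smooth and rapidly decreasing off the diagonal. Hence $\|(1-\theta)L\bar e\|_{\mathcal H}\le C_M\|\mathfrak m\|_{H^{-M}}$ for every $M$. Since $\mathfrak m$ is supported in $\Gamma$, Bessel's inequality bounds the variance of its Fourier transform by $C\langle\xi\rangle^{2(\mu+t)}$. Taking $M$ large completes the proof. ∎

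### 5.2. Entropy and sampling inequalities

**Lemma 5.3.** *Let $\mathcal M:C(\Gamma)\to\mathbb R^k$ be bounded and linear. Put $\widetilde\Phi(z)=\frac12|\mathcal Mz-y|^2$, $\tilde\gamma\propto e^{-\widetilde\Phi}\gamma$ and $\|e\|_*^2=\|e\|_H^2+|\mathcal Me|^2$. Suppose that a random element $Z$ of $C(\Gamma)$ and a random linear functional $b$ satisfy*
$$\mathbb E[\mathrm d\Psi(Z)e]=\mathbb E\big[\Psi(Z)\big(\hat e(Z)+\mathrm d\widetilde\Phi(Z)e-b(e)\big)\big]$$
*for all $e\in\mathcal E$ and $\Psi\in C_b^1$. Then*
$$\operatorname{KL}(\operatorname{Law}Z\,\|\,\tilde\gamma)\le\tfrac12\,\mathbb E\sup_{\|e\|_*\le1}b(e)^2.$$

*Proof.* Take an algebraic basis $(e_i)$ of $\mathcal E$ that is orthonormal for $\|\cdot\|_*$. The affine coordinates $\zeta_i(z)=\hat e_i(z)+\mathrm d\widetilde\Phi(z)e_i$ are independent and standard normal under $\tilde\gamma$, and $\mathrm d\zeta_i[e_j]=\delta_{ij}$.

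These coordinates separate points. Indeed, if they agree at $z$ and $z+f$, then $f=-\mathcal M^*\mathcal Mf\in H$, which forces $f=0$. They therefore generate the Borel sets.

Assume the right side of the claim is finite. The hypothesis says that $(\zeta_i(Z))_{i\le i_0}$ has a density with respect to the standard Gaussian, whose logarithmic gradient is the conditional expectation of $(b(e_i))_{i\le i_0}$; compare [4]. Gross's inequality [12] bounds the entropy of this density by half the mean square of that gradient. Let $i_0\to\infty$. ∎

**Lemma 5.4.** *Divide $\Gamma$ into $k\ge k_0$ intervals $I_j$ with lengths between $|\Gamma|/(2k)$ and $2|\Gamma|/k$. For any probability measures $\varpi_j$ on $I_j$,*
$$\sum_j\sup_{I_j}|f|^2\le C\sum_j\varpi_j(f)^2+Ck^{-2\nu}\|f\|_H^2,\qquad\|f\|_\infty\le C\max_j|\varpi_j(f)|+Ck^{-r}\|f\|_{C^r}.$$

*Proof.* Group the intervals into consecutive blocks, each with a bounded number of members and at least $2\lceil\mu\rceil$ of them. On each block, the Bramble–Hilbert lemma [9] approximates $f$ uniformly by a polynomial of degree less than $\mu$. The error is at most $Ck^{-\nu}$ times the local $H^\mu$ seminorm. Taylor's theorem gives the alternative bound $Ck^{-r}\|f\|_{C^r}$.

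Each $\varpi_j(f)$ is a value of $f$ on $I_j$. The points from every second interval are separated by at least $|\Gamma|/(2k)$, so Lagrange interpolation at them controls the polynomial. Sum, or take the maximum, over the blocks. ∎

### 5.3. Proof of Theorem 3.1

We may assume that $\mathbb P(\mathcal U_c)>0$. Choose $\chi=1$ on $\mathcal U_c$ and $\chi=0$ outside $\mathcal U_{c/2}$. We prove (a) and (b) for the laws of $X$, which is stronger than for $g|_O$. Let $I_w$ denote mutual information under $\mathbb P_w$.

*Step 1: finite information.* Apply Lemma 5.3 conditionally on $X$, with $\mathcal M=0$. By Proposition 5.2,
$$I_w(X;Z)\le\mathbb E_w\operatorname{KL}(\operatorname{Law}_w(Z\mid X)\,\|\,\gamma)<\infty.\tag{5.4}$$

*Step 2: reducing the data.* Merge the $n$ cells into $k$ groups of nearly equal size, and average within each group. The resulting noise variances are at most $2\sigma^2k/N\le s^2:=2k^{-2\nu}$. After adding independent noise, we obtain
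$$\bar Y=G(Z)+s\eta,\qquad G_j(Z)=\bar\ell_j(e^Z),$$
where $\eta$ is standard normal in $\mathbb R^k$ and $\bar\ell_j$ is a probability measure on $I_j$. The sequence $X\to Z\to Y\to\bar Y$ is a Markov chain, so $I_w(X;Z\mid Y)\le I_w(X;Z\mid\bar Y)$.

Given $\bar Y$, draw $\tilde Z=\log\tilde\varepsilon$ independently from $\operatorname{Law}_w(Z\mid\bar Y)$. Both $(\bar Y-G(Z))/s$ and $(\bar Y-G(\tilde Z))/s$ are standard normal. Lemmas 5.4 and 4.1 thus give
$$\big\|\,\|\varepsilon-\tilde\varepsilon\|_\infty\big\|_{L^q(\mathbb P_w)}\le Ck^{-r}\qquad(q<\infty,\ r<\nu).\tag{5.5}$$
The same bound holds for $Z-\tilde Z$, since $\varepsilon,\tilde\varepsilon\ge c/2$.

*Step 3: comparison with a Gaussian posterior.* Put $\Phi(z)=|G(z)-\bar Y|^2/(2s^2)$. Let $\widetilde\Phi$ be the same expression with $G$ replaced by its affine approximation at $\tilde Z$. The corresponding norm is
$$\|e\|_*^2=\|e\|_H^2+s^{-2}\sum_j\bar\ell_j(\tilde\varepsilon e)^2.$$
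Lemma 5.4, with $\varpi_j\propto\tilde\varepsilon\,\bar\ell_j$, gives $\sum_j\sup_{I_j}|e|^2\le Cs^2\|e\|_*^2$. In particular, $\|e\|_{L^2}\le Ck^{-\mu}\|e\|_*$. By interpolation,
$$\|e\|_{H^{\mu-t}(\Gamma)}\le Ck^{-t}\|e\|_*.\tag{5.6}$$

In (5.3), multiply $\Psi$ by the likelihood $e^{-\Phi}$ for a fixed value of $\bar Y$. Then integrate over that value against a test function. This verifies the hypothesis of Lemma 5.3, conditionally on $(X,\bar Y,\tilde Z)$, with
$$b=b_0-\mathrm d(\Phi-\widetilde\Phi)(Z).$$
Direct calculation gives
$$s^2\,\mathrm d(\Phi-\widetilde\Phi)(Z)e=-s\eta\cdot\big(\mathrm dG(Z)-\mathrm dG(\tilde Z)\big)e+\big(G(Z)-G(\tilde Z)-\mathrm dG(\tilde Z)(Z-\tilde Z)\big)\cdot\mathrm dG(\tilde Z)e.$$
For $\|e\|_*\le1$, it follows that
$$|\mathrm d(\Phi-\widetilde\Phi)(Z)e|\le C|\eta|\,\|\varepsilon-\tilde\varepsilon\|_\infty+Ck^{1/2}s^{-1}(\|\varepsilon\|_\infty+\|\tilde\varepsilon\|_\infty)\|Z-\tilde Z\|_\infty^2.$$

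The reference measure $\tilde\gamma$ depends only on $(\bar Y,\tilde Z)$. Hence Lemma 5.3, Proposition 5.2, (5.5) and (5.6) yield
$$I_w(X;Z\mid\bar Y)\le\mathbb E_w\operatorname{KL}(\operatorname{Law}_w(Z\mid X,\bar Y)\,\|\,\tilde\gamma)\le C\big(k^{-2t}+k^{1-2r}+k^{1+2\nu-4r}\big).\tag{5.7}$$
For $t$ close to $\frac12$ and $r$ close to $\nu$, this is at most $Ck^{-1+\delta}$.

*Step 4: removing the weight.* The density of $\operatorname{Law}_w(X\mid Y)$ with respect to $\pi_Y$ is $\mathbb E[w\mid X,Y]/\mathbb E[w\mid Y]$. With $\phi(x)=x\log x$, we obtain
$$\mathbb E[w\operatorname{KL}(\pi_\infty\|\pi_Y)]=\mathbb E[w]\,I_w(X;Z\mid Y)+\mathbb E\phi(\mathbb E[w\mid X,Y])-\mathbb E\phi(\mathbb E[w\mid Y]).$$
For trivial $Y$, this identity and (5.4) prove (a).

In general, Jensen's inequality bounds the last difference by $\mathbb E\phi(w)-\mathbb E\phi(\mathbb E[w\mid\bar Y])$. The proof of (5.5) applies equally under $\mathbb P$, and $w$ is Lipschitz in $\varepsilon$. Therefore $\mathbb E|w-\mathbb E[w\mid\bar Y]|\le Ck^{-r}$. As $\phi$ is Hölder continuous of order $1/r$ on $[0,1]$, the difference is at most $C/k$. With (5.7), this proves (b).

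For (c), let $X_2=Q+\eta_0$ and $\mathsf h^2=\int(\sqrt{d\pi_\infty}-\sqrt{d\pi_Y})^2$. Then $\mathsf h^2\le\min\{2,\operatorname{KL}(\pi_\infty\|\pi_Y)\}$, and
$$|\pi_\infty(X_2)-\pi_Y(X_2)|^2\le2\mathsf h^2\big(\pi_\infty(X_2^2)+\pi_Y(X_2^2)\big).$$
The last factor has all moments, uniformly in the scheme. Hölder's inequality and (b) give (c). ∎

**Remark 5.5.** The proof only needs data that depend on $g$ through $\varepsilon|_\Gamma$ and from which $\bar Y$ can be produced. It therefore covers correlated Gaussian errors with covariance at most $\sigma^2I$. It also covers axial displacements measured relative to an end of $\Gamma$, with $k\asymp\min\{N,(N/\sigma^2)^{1/(2\nu+3)}\}$. In that case one subtracts the mean readings of the two halves of each cell.

## 6. Sharpness of the rate

We dilate the log-strain at the first unresolved scale and compute how its law responds. Subsection 6.1 identifies the relevant coefficient, Subsection 6.2 shows that the data do not determine it, and Subsection 6.3 proves Theorem 3.2. Throughout, $p\in[0.1,0.5]$ and $\chi=\min\{1,(\min_\Gamma\varepsilon-c)_+\}$, so that $w\le\mathbf 1_{\mathcal U_c}$.

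### 6.1. Wave packets

Fix a compact interval $\Gamma_0$ in the interior of $\Gamma$. Fix a cutoff $\chi_0$ that is supported in that interior and equals one near $\Gamma_0$. Divide $\Gamma$ into $k$ equal cells and put $\omega=k/|\Gamma|$. Let $x_j$ run over the cell midpoints that lie in $\Gamma_0$.

Take a nonzero odd $\psi\in C_c^\infty(-\frac12,\frac12)$ with many vanishing moments. We call an error *negligible* if it is $O(k^{-M})$, where $M$ can be made arbitrarily large by this choice. Define
$$e_j=\omega^{-\nu}\psi(\omega(\cdot-x_j)),\qquad\varphi_j=\chi_0\Lambda e_j,\qquad h_j=L\Lambda^{-1}\varphi_j.$$
The kernel of $\Lambda$ is smooth off the diagonal, so $Ah_j-e_j$ is negligible in every Sobolev norm. Scaling and disjointness of the supports give, for $0<\rho\le\nu+1$,
$$\Big\|\sum a_je_j\Big\|_{H^\mu}\le C|a|_2,\qquad\Big\|\sum a_je_j\Big\|_{C^\rho}\le Ck^{\rho-\nu}|a|_\infty,\qquad\Big|\int\varphi_jf\Big|\le Ck^{\nu-\rho}\|f\|_{C^\rho(\Gamma)}.\tag{6.1}$$

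**Lemma 6.1.** *The variables $\tau_k=\sum_j\int\varphi_j\,\mathrm dR\,h_j$ converge in $L^2(\mathbb P_w)$ to*
$$\tau(g)=\int_{\Gamma_0}\Big(\alpha\,\partial_yg+\alpha_1\partial_xg+\frac{\alpha_2\partial_x^2u_1+\alpha_3\partial_x^2u_2}{\varepsilon}\Big)(x,0)\,dx,$$
*where the coefficients are constants and $\alpha\neq0$.*

*Proof.* Fix $j$, move $x_j$ to the origin, and take $h=h_j$. Fix $0<\beta<\min(1,r-1)$. All errors below carry moderate factors, uniformly in $j$. Put
$$f=\Big(\frac1{\varepsilon(0)}-\frac{\varepsilon'(0)}{\varepsilon(0)^2}x\Big)\Lambda e_j.$$
Lemma 4.1 gives $\|\dot\varepsilon\|_\infty\lesssim\omega^{-\nu+\beta/2}$. By Taylor's theorem,
$$\int\varphi_j\,\mathrm dZ\,h=\int_\Gamma f\dot\varepsilon+O(\omega^{-1-\beta/2}).$$

Write $\nabla g(0)=(g_x,g_y)$. Define $\Phi=\Phi_0+\Phi_1$ by
$$\Phi_0=-ye^{-|\partial|y}f,\qquad\Phi_1=\tfrac12y^2e^{-|\partial|y}(g_x\partial_x|\partial|^{-1}-g_y)f.$$
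Then $\Delta^2\Phi_0=0$ and $\Delta^2\Phi_1=2\nabla g(0)\cdot\nabla\Delta\Phi_0$. The fields $h$, $T_{\Phi_0}$ and $T_{\Phi_1}$ have amplitudes $\omega^{-\nu}$, $\omega^{\nu+2}$ and $\omega^{\nu+1}$. Because of the vanishing moments, they decay like a high power of $(1+\omega|\mathbf x|)^{-1}$.

Apply (4.5) to $\theta\dot u$. Up to negligible terms,
$$\int_\Gamma f\dot\varepsilon=\int_D\Sigma:\mathsf C^{-1}T_\Phi-\int_DhS:\mathsf C^{-1}T_\Phi.\tag{6.2}$$

We first show that the term with $\Sigma$ is small. Let $\operatorname{inc}M=\partial_y^2M_{11}+\partial_x^2M_{22}-2\partial_x\partial_yM_{12}$. For affine $a$, we have $a\nabla^2\Phi=\nabla^s(a\nabla\Phi-\Phi\nabla a)$. So (4.4) gives $\operatorname{inc}(a\,\mathsf C^{-1}T_\Phi)=\Delta(a\Delta\Phi)$. The field
$$M=(1-\nabla g(0)\cdot\mathbf x)\,\mathsf C^{-1}T_{\Phi_0}+\mathsf C^{-1}T_{\Phi_1}$$
therefore has $\operatorname{inc}M=0$, and is a symmetric gradient on $D$.

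This field is negligible away from the origin. By Korn's inequality, after subtracting a rigid motion and cutting off, it differs negligibly from $\nabla^sv$ for some $v\in\mathcal V$. Moreover,
$$\|e^{g(0)-g}\mathsf C^{-1}T_\Phi-M\|_{L^2}\lesssim\omega^{\nu-\beta},\qquad\|\Sigma\|_{L^2}\lesssim\omega^{-\nu-1}.$$
By (4.1), the first term on the right of (6.2) is $O(\omega^{-1-\beta})$.

In the second term, expand $S=\varepsilon(0)P+\mathbf x\cdot\nabla S(0)+O(|\mathbf x|^{1+\beta})$. The leading contribution is $\int\varphi_jAh+O(\omega^{-2})$, which cancels in $\mathrm dR=\mathrm dZ-A$. After rescaling, the next contribution is $\omega^{-1}$ times a fixed linear form in $\nabla g(0)$ and $\nabla S(0)/\varepsilon(0)$, up to $o(\omega^{-1})$. On the edge, (4.2) and the constitutive law give
$$\partial_xS=\varepsilon'P,\qquad\partial_yS_{22}=0,\qquad\partial_yS_{12}=-\varepsilon'-\varepsilon\,\partial_xg,\qquad\partial_yS_{11}=-\partial_x^2u_2.$$
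Thus $\tau_k$ is, up to $o(1)$, a Riemann sum for an integral of the stated form.

It remains to compute $\alpha$. Only $\Phi_1$ contributes to it. The part of $(\mathsf C^{-1}T_{\Phi_1})_{11}$ containing $g_y$ is $g_y\kappa_1(|\partial|y)f$, where
$$\kappa_1(t)=-\big(1-2t+\tfrac12(1+p)t^2\big)e^{-t}.$$
So $\alpha$ is a positive multiple of $\int_0^\infty\lambda_0\kappa_1$.

Put $z=(1+i\xi)^{-1}$, $b=|z|^2$, $q=1+p$ and $a=\nu+2$. The Fourier transforms of $\kappa\mathbf 1_{t>0}$ and $\kappa_1\mathbf 1_{t>0}$ are $2z-qz^2$ and $-(z-2z^2+qz^3)$. By Plancherel's theorem,
$$-2\pi\int_0^\infty\lambda_0\kappa_1=\int_{\mathbb R}b^a\big(2-(4+q)b+q(4-q)b^2\big)\,d\xi.$$
Since $\int b^{a+1}=\frac{a-1/2}{a}\int b^a$, this is a positive multiple of
$$p(1-p)a^2-\tfrac12(1+p)a+\tfrac14(7+p^2).$$
For $p\in[0.1,0.5]$, the discriminant of this quadratic in $a$ is at most $\frac9{16}-0.63<0$. Hence $\alpha\ne0$. ∎

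### 6.2. The limit is not determined by the data

**Lemma 6.2.** *The variable $\tau-\mathbb E_w[\tau\mid Z]$ is nonzero in $L^2(\mathbb P_w)$.*

*Proof.* The nonempty open set $\mathcal U_c$ contains a smooth field $g_0$. Put $h^t=\theta(x,y)\,y\,\psi_0(y/t)$, where $\psi_0\in C_c^\infty(\mathbb R)$ equals one near zero. On $\Gamma$, we have $h^t=0$ and $\partial_yh^t=1$.

As $t\to0$, the function $h^t$ and all its $x$-derivatives tend to zero in $L^2$. Tangential difference quotients in (4.1), at $g_0$, show that $\dot u|_\Gamma\to0$ in $C^\infty(\Gamma)$. Consequently,
$$\mathrm dZ(g_0)h^t\to0\ \text{ in }H,\qquad\mathrm d\tau(g_0)h^t\to\alpha|\Gamma_0|.$$

Fix a small $t$, and put $V=h^t-J\,\mathrm dZ\,h^t$ and $F=\mathrm d\tau[V]$. Then $F(g_0)\neq0$. By continuity and full support of the prior, $\mathbb E_wF^2>0$.

Since $\mathrm dZ\,V=0$, (5.1) shows that $\mathrm d_w^*(FV)$ is orthogonal to all smooth cylindrical functions of $Z$. It is therefore orthogonal to all square-integrable functions of $Z$. However, (5.1) also gives $\mathbb E_w[\tau\,\mathrm d_w^*(FV)]=\mathbb E_wF^2>0$. ∎

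### 6.3. Proof of Theorem 3.2

Fix non-integer exponents $\nu-\frac12<r<r_1<\nu$, and measure sizes with $g\in B^{r_1}$. Put
$$v_j=\int\varphi_jAg=\mathrm d^*h_j,\qquad\rho_j=\int\varphi_jR,\qquad z_j=\int\varphi_jZ=v_j+\rho_j.$$
By (6.1), $v_j$ has size $k^{\nu-r_1}$ and $\rho_j$ has size $k^{\nu-r_1-1}=o(k^{-1/2})$. Under $\mathbb P$, the vector $(v_j)$ is Gaussian, and its covariance matrix has uniformly bounded norm.

*Step 1: a perturbation that the data barely see.* If $k<n$, put $W=\sum_jz_je_j$. In this case $\sigma>0$, $N/\sigma^2\le Ck^{2\nu+1}$, and each $e_j$ meets at most $2N/k$ sensors. The variable
$$\mathcal N_k=\sigma^{-1}m^{1/2}\sum_{i\le n}\eta_i\,\ell_i(\varepsilon W)$$
therefore has conditional variance at most $C\|\varepsilon\|_\infty^2\sum_jz_j^2$. Hence $\mathbb E_w\mathcal N_k^2\le Ck$.

If $k=n$, let $b_j$ be a rescaled copy of a fixed bump function. We take it nonnegative, supported in cell $j$ and equal to one on the middle half, so that $\ell_j(b_j)\ge\frac13$. Put
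$$W=\sum_jz_j\Big(e_j-\frac{\ell_j(\varepsilon e_j)}{\ell_j(\varepsilon b_j)}\,b_j\Big),\qquad\mathcal N_k=0.$$
Then $\ell_i(\varepsilon W)=0$ for all $i$. Since $\psi$ is odd, $\ell_j(e_j)=0$, so $\ell_j(\varepsilon e_j)$ has size $k^{-\nu-1}$. Thus $W-\sum_jz_je_j$ has size $k^{\nu-r_1-1/2}=o(1)$ in $H$.

*Step 2: lifting the perturbation.* Set
$$V_0=\sum_j(v_j+2\rho_j)h_j,\qquad V=V_0+J(W-\mathrm dZ\,V_0),$$
so that $\mathrm dZ\,V=W$. By (6.1), $V_0$ has size $k^{r-r_1}=o(1)$ in $B^r$. Up to negligible terms,
$$\mathrm dZ\,V_0=\sum_jz_je_j+\sum_j\rho_je_j+\mathrm dR\,V_0.$$
The last two terms have size $o(1)$ in $H$. Hence $V-V_0$ has size $o(1)$ in $\mathcal H$.

Now use (5.1) for $V-V_0$ and (5.2) for $V_0$. We have $(v_j+2\rho_j)v_j=z_j^2-\rho_j^2$, $\mathrm dv_j[h_j]=\mathbb Ev_j^2$ and $\sum_j\mathrm d\rho_j[h_j]=\tau_k$. With Lemma 6.1, this gives
$$\mathrm d_w^*V-\mathcal N_k=G_k-2\tau+o(1)\ \text{ in }L^2(\mathbb P_w),\qquad G_k=\sum_j(z_j^2-\mathbb Ev_j^2)-\mathcal N_k.\tag{6.3}$$
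The variable $G_k$ is a function of $(Z,Y)$. The bounds on $(v_j)$, $\rho_j$ and $\mathcal N_k$ give $\mathbb E_wG_k^2\le Ck$.

*Step 3: testing against the error.* Let $F$ be smooth, with $F$ and $\nabla F$ bounded. By (5.1) and integration by parts in $\eta$,
$$\mathbb E_w[F(Y)\,\mathrm d_w^*V]=\mathbb E_w\sum_i\partial_iF(Y)\,\ell_i(\varepsilon W)=\mathbb E_w[F(Y)\mathcal N_k].$$
By density, $\mathrm d_w^*V-\mathcal N_k$ is orthogonal to $Q_Y=\mathbb E[Q\mid Y]$. Also $\mathbb E_w[Q\mathcal N_k]=0$. Hence
$$\mathbb E_w\big[(Q-Q_Y)(\mathrm d_w^*V-\mathcal N_k)\big]=\mathbb E_w\big[\mathrm dQ[V]\big]=o(1).$$

Put $Q_\infty=\mathbb E[Q\mid\varepsilon|_\Gamma]$, and split $Q-Q_Y=(Q-Q_\infty)+(Q_\infty-Q_Y)$. The first part is orthogonal to $G_k$. By (6.3) and the Cauchy–Schwarz inequality,
$$2\big|\mathbb E_w[(Q-Q_\infty)\tau]\big|\le Ck^{1/2}\operatorname{err}_Q(Y)+o(1),$$
where $C$ does not depend on $Q$ or on the scheme. The expectation on the left equals $\mathbb E_w[Q(\tau-\mathbb E_w[\tau\mid Z])]$. The theorem therefore holds with $\zeta$ a positive multiple of $w\,(\tau-\mathbb E_w[\tau\mid Z])$, which is nonzero by Lemma 6.2. ∎

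## 7. Conclusion

For edge strain data, the posterior needs no likelihood scaling in order to have a nondegenerate high-resolution limit. The information about the interior of the beam saturates, and coarse averages approximate the full data uniformly in the number of sensors and the noise level. The error decays like the inverse square root of the effective resolution, and a smoother prior does not improve this exponent.

The bounds are averaged over the prior and the noise. They concern exact posteriors and do not estimate the mixing time of a particular Markov chain. Strain profiles with zeros, simultaneous observation of both displacement components, and the Gamma-type priors of [21] are not covered.

## References

1. S. Agmon, A. Douglis and L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. *Comm. Pure Appl. Math.* 17, 1964.
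2. H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer, 2011.
3. V. I. Bogachev. *Gaussian Measures.* AMS, 1998.
4. V. I. Bogachev and M. Röckner. Regularity of invariant measures on finite and infinite dimensional spaces and applications. *J. Funct. Anal.* 133, 1995.
5. J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.* 14, 1981.
6. Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart. Gaussian measures conditioned on nonlinear observations: consistency, MAP estimators, and simulation. arXiv:2405.13149.
7. J. M. C. Clark and R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Springer, 1980.
8. T. J. Dodwell, C. Ketelsen, R. Scheichl and A. L. Teckentrup. A hierarchical multilevel Markov chain Monte Carlo algorithm with applications to uncertainty quantification in subsurface flow. *SIAM/ASA J. Uncertain. Quantif.* 3, 2015.
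9. T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.
10. G. I. Eskin. *Boundary Value Problems for Elliptic Pseudodifferential Equations.* AMS, 1981.
11. M. Giordano and R. Nickl. Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem. *Inverse Problems* 36, 2020.
12. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
13. C. Kahle, K. F. Lam, J. Latz and E. Ullmann. Bayesian parameter identification in Cahn–Hilliard models for biological growth. *SIAM/ASA J. Uncertain. Quantif.* 7, 2019.
14. A. Katsevich. Discrete to continuum limits in Bayesian inverse problems. arXiv:2607.27408.
15. G. O. Roberts and O. Stramer. On inference for partially observed nonlinear diffusion models using the Metropolis–Hastings algorithm. *Biometrika* 88, 2001.
16. L. Sarieddine and R. Jimenez. Singular value counts and metric entropy in Calderón's inverse conductivity problem. arXiv:2611.37652.
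17. G. Savaré. Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152, 1998.
18. M. L. Stein. The screening effect in kriging. *Ann. Statist.* 30, 2002.
19. A. M. Stuart. Inverse problems: a Bayesian perspective. *Acta Numer.* 19, 2010.
20. C. Travelletti and D. Ginsbourger. Disintegration of Gaussian measures for sequential assimilation of linear operator data. arXiv:2207.13581.
21. P. Vanmechelen, G. Lombaert and G. Samaey. Multilevel Markov chain Monte Carlo with likelihood scaling for Bayesian inversion with high-resolution observations. arXiv:2401.15978.
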